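# THE OPTIMAL RATE OF THRESHOLD-BASED CLASSIFICATION WHEN THE POSTERIOR PROBABILITY IS SMOOTH AND THE DENSITIES ARE NOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** An object with $d$ numerical characteristics is classified by a threshold or a linear rule. The rule is learned from $N$ observations of a mixture with varying concentrations, a correctly classified sample being a special case. The posterior probability has Hölder smoothness $\beta>1$, while the densities are only bounded away from zero and infinity. We prove that the minimax rate for the threshold is $N^{-\beta/(2\beta+1)}$ if $d\le 2\beta+1$ and $N^{-(d+\beta-1)/(3d)+o(1)}$ if $d>2\beta+1$. Thus the cube-root rate can always be improved, but the dimension-free rate of smoothing methods is lost above a critical dimension. It is restored if and only if the densities have smoothness at least $(\beta-1)(d-2\beta-1)/(d+2)$. We also find the minimax exponent for curved boundaries and for arbitrary concentrations.

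## 1. Introduction

Suppose that an object belongs to one of two classes and that $d$ characteristics $x=(z,t)$, $z\in\mathbb R^{d-1}$, $t\in\mathbb R$, are measured on it. A threshold-based rule has the form

$$g_\theta(z,t)=\begin{cases}1&\text{if } t\le\theta(z),\\ 2&\text{if } t>\theta(z).\end{cases}\tag{1}$$

For example, $t$ may be a laboratory marker and $z$ the other data on a patient. The diagnostic cutoff $\theta$ is either the same for everybody or adjusted for $z$.

For $d=1$, Ivan'ko and Maĭboroda [8] compared two ways of learning the threshold from a mixture with varying concentrations. Minimization of the empirical risk gives the rate $N^{-1/3}$. Intersecting kernel estimators of two twice differentiable densities gives $N^{-2/5}$. The first rate is minimax if the densities have only one derivative [14]. The same contrast is known for linear $\theta$ in every fixed dimension. The maximum score estimator [13] has the rate $N^{-1/3}$ [9], while Horowitz's smoothed version attains the optimal rate $N^{-\beta/(2\beta+1)}$ under smoothness of order $\beta$ [5, 6]. See [3] for the sparse case.

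These gains from smoothing rely on smoothness of the distribution of the characteristics. The Bayes rule, however, depends only on the posterior probability. The standard assumptions of nonparametric classification [2] accordingly require this probability to be smooth and the density merely to be bounded above and below. In that setting the rates known to us are $N^{-1/3}$ for empirical risk minimization [9, 12] and $N^{-\beta/(2\beta+d)}$ for plug-in rules [2].

Since the threshold is a finite-dimensional parameter, one might expect its optimal rate not to depend on $d$. We show that the optimal rate is

$$\max\Big\{N^{-\frac{\beta}{2\beta+1}},\ N^{-\frac13-\frac{\beta-1}{3d}+o(1)}\Big\},$$

even if $\theta$ is known to be constant. For $\beta=2$, the rate $N^{-2/5}$ of [8] survives exactly for $d\le5$. For $d\ge6$ it is replaced by $N^{-(d+1)/(3d)+o(1)}$, and it can be recovered exactly when the densities have smoothness at least $(d-5)/(d+2)$.

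The new exponent has a simple informal explanation. An observation at distance $\kappa$ from the boundary is useful only after the slope of the posterior probability has been compensated for. With smooth densities, observations on the two sides compensate each other. With rough densities the slope must be estimated, and its bias cannot be made much smaller than $N^{-(\beta-1)/d}$. Balancing $\kappa N^{-(\beta-1)/d}$ against $(N\kappa)^{-1/2}$ gives the second term.

The influence of the design density on minimax rates goes back to Robins, Li, Tchetgen Tchetgen, and van der Vaart [15, 16]. Exact exponents under rough design were recently found for the residual variance by Aronow and Lopatto [1] and for conditional treatment effects by Hou and Li [7]. Three ideas that we use appear in this literature: multilinear estimators, a polynomial correction at the scale $N^{-1/d}$, and priors that couple the design with the regression function. Moment matching goes back at least to [10]. The new ingredients are an estimable substitute for the risk and a multiplicative prior that hides a displacement of the whole boundary, one layer at a time.

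## 2. The setting of the problem

Let $d\ge2$ and $x=(z,t)\in[0,1]^d$. The classes have known prior probabilities $p_1,p_2>0$ and unknown densities $h_1,h_2$. The posterior probability of the second class is $\eta=p_2h_2/(p_1h_1+p_2h_2)$. The probability of error of a rule $g$ is denoted by $L(g)$.

The learning sample consists of independent $\xi_1,\dots,\xi_N$. The density of $\xi_j$ is $w_jh_1+(1-w_j)h_2$, and the concentrations $w_j\in[0,1]$ are known [11]. Put

$$\bar w=\frac1N\sum_j w_j,\qquad y_j=\bar w-w_j,\qquad n=\sum_j y_j^2\le N .$$

The nondegeneracy assumption of [8] gives $n\asymp N$, and the rates quoted above refer to this case. In general we require only that $n$ be large.

For $a>0$, let $\|\cdot\|_{C^a}$ be the Hölder norm, in which the derivatives of order $\lceil a\rceil-1$ are Hölder with exponent $a-\lceil a\rceil+1$. For $a=0$ it is the supremum norm, and no continuity is required. Fix $\beta>1$ and $0\le s\le\beta$, and assume the following.

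**(A)** $1/C_0\le h_i\le C_0$ and $\|h_i\|_{C^s}\le C_0$ for $i=1,2$.

**(B)** $\|\eta\|_{C^\beta}\le C_0$, and there is $\theta\colon[0,1]^{d-1}\to[1/4,3/4]$ such that
$$(2\eta(z,t)-1)(t-\theta(z))\ge(t-\theta(z))^2/C_0 .$$

**(C)** The function $\theta$ belongs to a specified one of three families: the constants, the affine functions, or the ball $\|\theta\|_{C^\gamma}\le C_0$ with $\gamma\ge\beta$. We put $\rho=0$ for the first two families and $\rho=(d-1)/\gamma$ for the third.

The inequality in (B) is a uniform version of the transversality assumption of [8]. It makes $g_\theta$ the Bayes rule, and

$$L(g)-L(g_\theta)=\int_{\{g\ne g_\theta\}}|p_2h_2-p_1h_1|\,dx\asymp\int_{\{g\ne g_\theta\}}|t-\theta(z)|\,dx.\tag{2}$$

In particular, $L(g_{\theta'})-L(g_\theta)\asymp\|\theta'-\theta\|_2^2$ for $\theta'$ with values in $[0,1]$. The minimax excess risk is

$$\mathcal R_N=\inf_{\hat g}\ \sup_{h_1,h_2}\ \big(\mathsf E L(\hat g)-L(g_\theta)\big).$$

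The supremum is over the pairs satisfying (A)–(C). The infimum is over all rules constructed from the sample, whether or not they have the form (1).

The constants $c,C$, and the meaning of "large $n$", depend only on fixed parameters and never on $N$ or the $w_j$. In the lower bounds, $C_0$ is assumed sufficiently large in terms of $d,\beta,\gamma,s,p_1$.

A change of parameters is convenient. Put $\bar p=p_2\bar w+p_1(1-\bar w)$, $A=(p_1-p_2)/\bar p$, and

$$q=\bar wh_1+(1-\bar w)h_2,\qquad f=\frac{p_2h_2-p_1h_1}{\bar p\,q}.$$

Then

$$h_1=q\Big(\frac{p_2}{\bar p}-(1-\bar w)f\Big),\qquad h_2=q\Big(\frac{p_1}{\bar p}+\bar wf\Big),\qquad h_2-h_1=q(A+f),\tag{3}$$

and $\xi_j$ has density $q\,(1+y_j(A+f))$. Both $h_i$ integrate to one if and only if

$$\int q=1,\qquad\int q\,(A+f)=0.\tag{4}$$

Suppose that the $h_i$ are bounded away from zero and infinity. Then $f$ and $2\eta-1$ are linear-fractional functions of each other, with denominators bounded away from zero uniformly in $\bar w$. Up to the values of the constants, the remaining requirements in (A) and (B) are therefore equivalent to

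$$\|q\|_{C^s}\le C,\qquad\|f\|_{C^\beta}\le C,\qquad c\le\frac{f(z,t)}{t-\theta(z)}\le C.\tag{5}$$

## 3. Main results

Put

$$d_*=2\beta+1+\beta\rho,\qquad\varepsilon_1=n^{-\beta/d_*},\qquad\varepsilon_2=\big(nN^{(\beta-1)/d}\big)^{-1/(3+\rho)}.$$

Note that $\varepsilon_2>\varepsilon_1$ if and only if $N<n^{d/d_*}$.

**Theorem 3.1.** *Let $s=0$. There is an estimator $\hat\theta$ such that, for large $n$ and all pairs satisfying* (A)–(C),
$$\mathsf E\|\hat\theta-\theta\|_2^2\le C\max(\varepsilon_1,\varepsilon_2)^2 .$$
*Consequently $\mathcal R_N\le C\max(\varepsilon_1,\varepsilon_2)^2$.*

**Theorem 3.2.** *For every $s\in[0,\beta]$ and large $n$, we have $\mathcal R_N\ge c\,\varepsilon_1^2$. If $s=0$, then for every $\delta>0$ and all $n\ge n_0(\delta)$,*
$$\mathcal R_N\ge n^{-\delta}\varepsilon_2^2 .$$

By (2), the same lower bounds hold, up to constants, for the mean squared error of any estimator of $\theta$. For constant or affine thresholds, $s=0$, and $n\asymp N$, the two theorems give

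$$\mathcal R_N\asymp N^{-\frac{2\beta}{2\beta+1}}\quad\text{if }d\le2\beta+1,\qquad\qquad\mathcal R_N=N^{-\frac{2(d+\beta-1)}{3d}+o(1)}\quad\text{if }d>2\beta+1 .$$

The term $o(1)$ cannot be omitted; see Remark 4.1.

The next theorem determines how smooth the densities must be for the first rate to hold above the critical dimension.

**Theorem 3.3.** *Let $n\asymp N$ and $d>d_*$. Put*
$$s_*=\frac{(\beta-1)(d-d_*)}{d+2}.$$
*Then $\mathcal R_N\asymp N^{-2\beta/d_*}$ if and only if $s\ge s_*$. More precisely, let $0<s<s_*$ and*
$$b=\frac{\beta-1}{d+2},\qquad a=1+s+2b,\qquad e(s)=\frac{a+b}{1+(2+\rho)a}.$$
*Then $e(s)<\beta/d_*$ and $\mathcal R_N\ge N^{-2e(s)-o(1)}$. If in addition $(3+2s)\min(s,1)\ge2s_*$, then $\mathcal R_N\le CN^{-2e(s)}$.*

*Remark 3.1.* The rates for $n\asymp N$ also hold for $N$ independent objects with observed random classes. For the upper bounds, condition on the classes: then $w_j\in\{0,1\}$, and $n\ge cN$ outside an event of exponentially small probability. For the lower bounds, such a sample can be simulated from $N$ observations of each class. With affine $\theta$ this is the binary choice model of [5, 13].

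*Remark 3.2.* For Hölder boundaries and $s=0$, conditions (A)–(C) combine the smoothness assumptions of Mammen and Tsybakov [12] and of Audibert and Tsybakov [2], with margin exponent one. Their excess risk rates are $N^{-2/(3+\rho)}$ and $N^{-2\beta/(2\beta+d)}$. Our rate for $n\asymp N$ reduces to the first as $\beta\downarrow1$ and to the second at $\gamma=\beta$. It is polynomially faster than both whenever $\gamma>\beta>1$.

*Remark 3.3.* Take $2n$ classified objects from each class and $N-4n$ unclassified objects with $w_j=1/2$. If $s=0$ and $d>d_*$, the unclassified objects improve the minimax exponent until $N$ reaches $n^{d/d_*}$. Beyond that point they do not change the order of the risk. No cluster or manifold assumption is involved; see [4] for a general discussion of such gains.

## 4. Proof of theorems

Dyadic cubes are products of intervals of the form $[\cdot,\cdot)$. For a small $\varepsilon$, we divide $[0,1]^{d-1}$ into dyadic cubes $Q$ of side $\ell$, where $\ell=1$ if $\rho=0$ and $\ell\asymp\varepsilon^{1/\gamma}$ otherwise. Thus $|Q|\asymp\varepsilon^\rho$ and $\ell\ge c\varepsilon^{1/\beta}$.

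### Proof of Theorem 3.1

Put $G=qf$. Up to additive and multiplicative constants, the risk of a threshold is the integral of $G$ over its subgraph. We replace $G$ by a function that has almost the same zeros and is easier to estimate.

Let $\kappa\le\ell$ be a dyadic number with $n\kappa\varepsilon^{2+\rho}\asymp1$. Call a function $F$, depending on $(q,f)$, *admissible* if it has the following two properties.

**(F1)** $|F-\Omega f|\le C\varepsilon$ for some function $\Omega$ with $c\le\Omega\le C$.

**(F2)** $F$ is a sum of a bounded number of terms. On every dyadic cube $R$ of side $\kappa$, each term has the form

$$U_R(x)\prod_{k=1}^M\int\varphi_{k,R}\,\mu_k,\qquad|\varphi_{k,R}|\le\frac{\mathbb 1_{R_k}}{|R_k|}.\tag{6}$$

Here $R_k\supset R$ is a dyadic cube. One of the functions $\mu_k$ equals $G$ and the others equal $q$. The number $M\le C$, the $\mu_k$, and the volumes $|R_k|$ do not depend on $R$. The $\varphi_{k,R}$ and $U_R$ are known, and $U_R$ is a polynomial of bounded degree. Finally, $|U_R|\le U$ on $R$, where

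$$U^2\prod_{k<M}\Big(1+\frac1{N|R_k|}\Big)\le C.\tag{7}$$

The last factor of (6) does not enter (7). This allows $\kappa$ to be much smaller than the typical distance between observations. The next three lemmas turn an admissible function into an estimator.

**Lemma 4.1.** *For fixed $M$ and large $n$, the sample can be divided into $M$ parts with the following property. Each part yields measures $\sum c_j\delta_{\xi_j}$ and $\sum c_j'\delta_{\xi_j}$ with nonrandom weights and with means $q\,dx$ and $G\,dx$, such that $\sum c_j^2\le C/N$ and $\sum c_j'^2\le C/n$.*

*Proof.* Sort the $y_j$ and assign them to the parts cyclically. For any function $\phi$ on $[-1,1]$, the sums of $\phi(y_j)$ over two parts differ by at most the total variation of $\phi$ plus $\sup|\phi|$. Hence in each part
$$\sum1=N/M+O(1),\qquad\sum y_j=O(1),\qquad\sum y_j^2=n/M+O(1).$$
The density of $\xi_j$ is $q+y_j(h_2-h_1)$. The least squares weights for the intercept and the slope therefore give unbiased estimators of $q$ and $h_2-h_1$. Their sums of squares are the diagonal entries of the inverse Gram matrix, which are $O(1/N)$ and $O(1/n)$. It remains to use $G=h_2-h_1-Aq$. □

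For each term (6), divide the sample in this way and replace $\mu_k$ by its estimator $\hat\mu_k$ from the $k$th part. The resulting sum $\hat F$ satisfies $\mathsf E\hat F=F$.

Let $\mathcal P$ be the space of polynomials in $z$ of degree at most $0$, $1$, or $\lceil\gamma\rceil-1$, according to the family in (C). Let $T\subset Q\times[0,1]$ be a union of dyadic cubes of side $\kappa$. For a function $\Phi$ that is a polynomial of bounded degree on each of these cubes, put

$$\|\Phi\|_T=\sup_{\pi\in\mathcal P}\Big|\int_{T\cap\{t\le\pi(z)\}}\Phi\Big|+\kappa\sup_{\substack{\pi,p\in\mathcal P\\ \sup_Q|p|\le1}}\Big|\int_Qp(z)\,(\Phi\mathbb 1_T)(z,\pi(z))\,dz\Big| .$$

**Lemma 4.2.** *If* (F2) *holds, then $\mathsf E\|\hat F-F\|_T^2\le C|T|/n$.*

*Proof.* The subgraphs $S=\{t\le\pi(z)\}$, $\pi\in\mathcal P$, form a Vapnik–Chervonenkis class. For independent random signed measures $m_j$ with total variations $\|m_j\|$, we have

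$$\mathsf E\sup_S\Big|\sum_j(m_j-\mathsf Em_j)(S)\Big|^2\le C\sum_j\mathsf E\|m_j\|^2.\tag{8}$$

To see this, symmetrize and condition on the $m_j$. The resulting Rademacher process is sub-Gaussian for a distance whose square is at most
$$\sum_j\|m_j\|\,|m_j|(S\triangle S')=\Big(\sum_j\|m_j\|^2\Big)P(S\triangle S'),$$
where $P$ is a probability measure. The $L^2(P)$ covering numbers of the class are polynomially bounded, uniformly in $P$. Dudley's entropy bound now gives (8); see [18, Sections 2.2, 2.3, 2.6].

Put $|\Phi|_T=\sum_{R\subset T}|R|\sup_R|\Phi|$. The first part of $\|\Phi\|_T$ is $\sup_S|m(S)|$ for $m=\Phi\mathbb 1_T\,dx$. In the second part it suffices, up to a constant, to let $p$ run over the monomials rescaled to $Q$. For each such $p$ we obtain $\sup_S|m(S)|$ for the Stieltjes measure $m=\kappa\,p(z)\,dz\,d_t(\Phi\mathbb 1_T)$. The variation of a polynomial of bounded degree on an interval is at most a constant times its supremum. Hence $\|m\|\le C|\Phi|_T$ in both cases, and for independent $\Phi_j$,

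$$\mathsf E\Big\|\sum_j(\Phi_j-\mathsf E\Phi_j)\Big\|_T^2\le C\sum_j\mathsf E|\Phi_j|_T^2.\tag{9}$$

Consider one term (6). Its estimation error is a telescoping sum over $k\le M$. The $k$th summand contains $\hat\mu_l$ for $l<k$, the difference $\hat\mu_k-\mu_k$, and $\mu_l$ for $l>k$. Given the first $k-1$ parts of the sample, this summand is $\sum_jc_j(\Phi_{\xi_j}-\mathsf E\Phi_{\xi_j})$, where the $c_j$ are the weights of $\hat\mu_k$ and

$$|\Phi_\xi|_T\le CU\sum_{R\subset T\cap R_k(\xi)}\frac{|R|}{|R_k|}\prod_{l<k}\Big|\int\varphi_{l,R}\,d\hat\mu_l\Big| .$$

Here $R_k(\xi)$ is the dyadic cube of volume $|R_k|$ containing $\xi$. Put $N_l=N$ if $\mu_l=q$ and $N_l=n$ if $\mu_l=G$. By Lemma 4.1,
$$\mathsf E\Big(\int\varphi_{l,R}\,d\hat\mu_l\Big)^2\le C\Big(1+\frac1{N_l|R_l|}\Big)\le C\frac N{N_l}\Big(1+\frac1{N|R_l|}\Big).$$
Independence, Minkowski's inequality, and (7) give
$$\sum_jc_j^2\,\mathsf E|\Phi_{\xi_j}|_T^2\le\frac C{N_k}\prod_{l<k}\frac N{N_l}\int\Big(\frac{|T\cap R_k(\xi)|}{|R_k|}\Big)^2d\xi\le\frac{C|T|}n .$$
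Indeed, only one $N_l$ equals $n$, and the integral is at most $|T|$. Now apply (9). □

**Lemma 4.3.** *Let $F$ be admissible, $\varepsilon$ small, and $n$ large. On each $Q$, let $\hat\theta$ minimize $\int_Q\int_0^{\pi(z)}\hat F\,dt\,dz$ over all $\pi\in\mathcal P$ with values in $[0,1]$ on $Q$. Then $\mathsf E\|\hat\theta-\theta\|_2^2\le C\varepsilon^2$.*

*Proof.* Fix $Q$. Let $\pi^*\in\mathcal P$ be the Taylor polynomial of $\theta$ at its centre. On $Q$ we have $|\pi^*-\theta|\le C\varepsilon$, $|\nabla\pi^*|\le C$, and $0\le\pi^*\le1$. For a competitor $\pi$, put
$$D=\sup_Q|\pi-\pi^*|,\qquad X(\pi)=\int_Q\int_{\pi^*(z)}^{\pi(z)}(\hat F-F)\,dt\,dz .$$
For $i\ge0$, let $T_i$ be the union of the dyadic cubes of side $\kappa$ in $Q\times[0,1]$ that meet $\{|t-\pi^*(z)|\le2^i\kappa\}$. Then $|T_i|\le C2^i\kappa|Q|$.

If $D\le\kappa$, the substitution $t=\pi^*+\lambda(\pi-\pi^*)$, $0\le\lambda\le1$, gives $|X(\pi)|\le(D/\kappa)\|\hat F-F\|_{T_0}$. If $2^{i-1}\kappa<D\le2^i\kappa$, then $|X(\pi)|\le2\|\hat F-F\|_{T_i}$. In all cases,
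$$|X(\pi)|\le D\,|Q|\,Y,\qquad Y=\frac4{|Q|}\sum_{i\ge0}\frac{\|\hat F-F\|_{T_i}}{2^i\kappa}.$$
Lemma 4.2 yields $\mathsf EY^2\le C/(n\kappa|Q|)\le C\varepsilon^2$.

By (F1), (5), and the equivalence of norms on $\mathcal P$,
$$\int_Q\int_{\pi^*}^{\pi}F\ge c\int_Q(\pi-\theta)^2-C\int_Q(\pi^*-\theta)^2-C\varepsilon D|Q|\ge|Q|\,(cD^2-C\varepsilon^2-C\varepsilon D).$$
For $\pi=\hat\theta$ the left side is at most $|X(\hat\theta)|$, whence $D\le C(\varepsilon+Y)$. Squaring and summing over $Q$ proves the lemma. □

*Continuation of the proof of Theorem 3.1.* Let $\varepsilon=\max(\varepsilon_1,\varepsilon_2)$ and $\kappa\asymp1/(n\varepsilon^{2+\rho})$. Then

$$\kappa^\beta\le C\varepsilon,\qquad\kappa N^{-(\beta-1)/d}\le C\varepsilon,\tag{10}$$

and we may take $\kappa\le\ell$. Choose a dyadic $r_0\ge\kappa$ with $r_0\asymp\max(\kappa,N^{-1/d})$.

On each dyadic cube $B$ of side $r_0$, consider the polynomials of degree at most $\lceil\beta\rceil$, with a basis orthonormal for $dx/|B|$. Let $\Gamma$ be the Gram matrix of this basis for $q\,dx/|B|$. Its eigenvalues lie in $[1/C_0,C_0]$. Let $\tilde f$ be the projection of $f$ onto these polynomials in $L^2(B,q\,dx)$, and put $u=f-\tilde f$. Comparison with a Taylor polynomial of $f$, together with Markov's inequality for derivatives of polynomials, gives

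$$|u|\le Cr_0^\beta,\qquad|\nabla u|\le Cr_0^{\beta-1}\qquad\text{on }B.\tag{11}$$

For $x\in R\subset B$, define a function $G_x$ on $B$ by

$$G_x=G-q\,\big(\tilde f-\tilde f(x)\big)=q\,f(x)+q\,\big(u-u(x)\big),\tag{12}$$

and put
$$F(x)=\det\Gamma\cdot\frac1{|R|}\int_RG_x .$$
By (10)–(12), property (F1) holds with $\Omega=\det\Gamma\cdot|R|^{-1}\int_Rq$.

By Cramer's rule, the coefficients of $\det\Gamma\cdot\tilde f$ are polynomials in the normalized moments of $q$ and $G$ on $B$, and they are linear in the moments of $G$. Hence $F$ is a sum of terms (6) with $U\le C$, $R_M=R$, and $R_k=B$ for $k<M$. Since $N|B|\ge c$, condition (7) holds. Lemma 4.3 completes the proof. □

*Remark 4.1.* If $n\asymp N$ and $d>d_*$, then in fact $\mathcal R_N=o(\varepsilon_2^2)$. In this case $\kappa=o(r_0)$. Fix a large power of two $m$, and define $\Gamma_1,\tilde f_1$ as above on cubes of side $r_0/m$. Choose $c>0$ with $c\det\Gamma_1\le1$, and replace $\tilde f$ in (12) by
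$$\tilde f+\big[1-(1-c\det\Gamma_1)^k\big](\tilde f_1-\tilde f).$$
For large $k=k(m)$, the error in (F1) is at most $C\kappa(r_0/m)^{\beta-1}$. The bracket is divisible by $\det\Gamma_1$, so $F$ acquires finitely many further terms (6), each with $U\le C_m\kappa/r_0\to0$. Their contribution in Lemma 4.2 is $o(|T|/n)$. For large $N$, Lemma 4.3 therefore applies with $\varepsilon=m^{-(\beta-1)/(3+\rho)}\varepsilon_2$ and a constant independent of $m$.

### Proof of Theorem 3.2

We shift the last coordinate so that $t\in[-1/2,1/2]$. For a finite measure $\nu$ on $[\bar w-1,\bar w]$, let $\Pi_{q,f}$ be the law of the Poisson process with intensity
$$q(x)\big(1+y(A+f(x))\big)\,dx\,\nu(dy).$$
We call $y$ the mark. This notation is also used when (4) fails.

**Lemma 4.4.** *Let $n\ge1$. There are a measure $\nu$ with $\nu(\mathbb R)\le CN$ and $\int y^2d\nu\le Cn$, and a randomization independent of $h_1,h_2$, that transforms $\Pi_{q,f}$ into a law within total variation distance $1/10$ of the law of the sample.*

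*Proof.* Divide the nonzero $y_j$ into groups according to their sign and the index $k\le k_0=\lceil\log_2N\rceil$ for which $2^{-k}<|y_j|\le2^{1-k}$. Put all smaller values into the group $k_0$ of the same sign. For a nonempty group with index $k$ and $m$ members, let $y^*$ be its member of largest modulus, and give $y^*$ the mass $C_1(m+k)$. Give the point $0$ the mass $C_1N$. This measure satisfies the two bounds.

The points with mark $y$ are a Poisson number of independent observations with density $q(1+y(A+f))$, which is affine in $y$. To simulate $\xi_j$, take an unused point with mark $y^*$ with probability $y_j/y^*$, and an unused point with mark $0$ otherwise. The supply runs out with probability at most $e^{-cC_1}+2\sum_{k\ge1}e^{-cC_1k}$. This is less than $1/10$ for large $C_1$. □

We write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex and subadditive over products, and $\mathrm{Hel}$ dominates the total variation distance. For two Poisson processes, it is at most the corresponding quantity for their intensities. Thus, for intensities whose densities are bounded away from zero and infinity,

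$$\mathrm{Hel}^2(\Pi_{q,f},\Pi_{q',f'})\le CN\|q-q'\|_2^2+Cn\|f-f'\|_2^2.\tag{13}$$

We say that a function has *size $a$ at scale $r\le1$* if its derivatives of each order $k\le\lceil\beta\rceil$ are bounded by $Car^{-k}$. Its $C^b$ norm is then at most $Car^{-b}$ for $0\le b\le\beta$. If the $\phi_i$ have sizes $a_i$ at scale $r$ and $\sum a_i\le1$, then by the Leibniz rule $\prod(1+\phi_i)-1$ has size $\sum a_i$ at scale $r$.

*The hypotheses.* Choose $A_1$ with $e^{A_1/2}>\max(p_1/p_2,p_2/p_1)$. Let $h_1^0$ be the density proportional to $e^{A_2t}$, and let $h_2^0=(p_1/p_2)e^{A_1t}h_1^0$. By continuity, $A_2$ can be chosen so that $h_2^0$ is a density. The corresponding $q_0,f_0$ are smooth functions of $t$, uniformly in $\bar w$, with $f_0(0)=0$ and $f_0'\asymp1$. Fix a smooth bump $\varpi(t)$ supported in $(1/4,1/2)$ and normalized by $\int q_0\varpi=1$.

Let $\chi$ be a smooth function, nonincreasing in $|t|$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. If $\rho=0$, put $\psi_Q=1$. Otherwise let $0\le\psi_Q\le1$ be a rescaled smooth bump, equal to $1$ on the cube of side $\ell/4$ concentric with $Q$ and vanishing outside the concentric cube of side $\ell/2$. For $\omega=(\omega_Q)$ with $\omega_Q\in\{0,1\}$, put
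$$H=\varepsilon^{1/\beta},\qquad\theta_\omega=\varepsilon\sum_Q\omega_Q\psi_Q,\qquad D_Q=f_0(\varepsilon\psi_Q(z))\,\chi(t/H),\qquad D_\omega=\sum_Q\omega_QD_Q .$$
The function $\theta_\omega$ satisfies (C), and $D_\omega$ has size $\varepsilon$ at scale $H$. Since $\varepsilon=o(H)$, the function $f_0-D_\omega$ satisfies the last two conditions in (5) with $\theta=\theta_\omega$.

We use the following form of Assouad's argument [17]. Suppose that for each $\omega$ we have a prior on pairs satisfying (A)–(C) with threshold $\theta_\omega$. Let $P_\omega$ be the corresponding mixture of the laws $\Pi_{q,f}$. Then

$$\mathrm{Hel}(P_\omega,P_{\omega'})\le\tfrac12\ \text{ for all neighbouring }\omega,\omega'\qquad\Longrightarrow\qquad\mathcal R_N\ge c\varepsilon^2.\tag{14}$$

Indeed, on $\{\psi_Q=1\}\times[\varepsilon/3,2\varepsilon/3]$ the Bayes rule equals $2-\omega_Q$. Define $\hat\omega_Q$ by the majority value of $\hat g$ on this set. By (2), the excess risk is at least $c\varepsilon^2\sum_Q|Q|\,\mathbb 1\{\hat\omega_Q\ne\omega_Q\}$. For uniformly distributed $\omega$, Lemma 4.4 shows that each error has probability at least $(1-\frac12-\frac15)/2$.

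For the first assertion of the theorem, take $q=q_0$ and $f=f_0-D_\omega+\varpi\int q_0D_\omega$. This pair satisfies (4) and (5) for all $s\le\beta$, and it is uniformly close to $(q_0,f_0)$. By (13), neighbours satisfy $\mathrm{Hel}^2\le Cn\varepsilon^{2+\rho}H$. So (14) applies with $\varepsilon$ equal to a small multiple of $\varepsilon_1$.

The second assertion rests on the next lemma, which reduces the width of the informative strip from $H$ to $\kappa$.

**Lemma 4.5.** *Let $d>d_*$. Fix $\delta>0$ and an integer $K\ge1$, with $K=1$ if $s>0$. Suppose that $\varepsilon,\kappa,r\in(0,1)$ satisfy*

$$\varepsilon\ge\varepsilon_1,\qquad n\kappa\varepsilon^{2+\rho}\le n^{-\delta},\qquad\varepsilon\le n^{-\delta}\kappa^{1+s}r^{\beta-1},\qquad(Nr^d)^Kr^2\le\kappa^2.\tag{15}$$

*Then $\mathcal R_N\ge c\varepsilon^2$ for large $n$.*

*Proof.* The first two inequalities give $\kappa\le\varepsilon_1^{1/\beta}\le H$. The third gives $\varepsilon\le n^{-\delta}\kappa$ and $r\ge H$. The fourth then gives $Nr^d\le1$. Also $r=o(\ell)$, because $r^{d-1}\le n^{-(1-1/d)}$, $\ell^{d-1}\ge cn^{-\beta\rho/d_*}$, and $\beta\rho/d_*<1-1/d$.

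*Step 1: layers and cells.* Put
$$\kappa_j=2^j\kappa,\qquad r_j=2^{-j/(\beta-1)}r,\qquad a_j=\frac{r_j^{\beta-1}}{\log^2n},\qquad\lambda_j=Nr_j^d,\qquad1\le j\le J,$$
where $J$ is the least integer with $\kappa_J\ge2H$. Then $J\le C\log n$ and $\kappa_j\le4H$. Since $\kappa_jr_j^{\beta-1}=\kappa r^{\beta-1}\ge n^\delta H^\beta$, we have $H=o(r_j)$ uniformly in $j$. From $d>\beta-1$ and (15),

$$\kappa_j\big(\lambda_j+\lambda_j^K(r_j/\kappa_j)^2\big)\le2\kappa.\tag{16}$$

Let $\Psi\ge0$ be smooth and supported in $[-1,1]^{d-1}$, with $\sum_{i\in\mathbb Z^{d-1}}\Psi(z-i)=1$. A *cell* is a pair $\alpha=(j,i)$. Its layer is $j$ and its centre is $x_\alpha=(r_ji,0)$. Define
$$\chi_\alpha=\big[\chi(t/\kappa_j)-\chi(2t/\kappa_j)\big]\Psi(z/r_j-i),\qquad u_\alpha=a_j\,\chi^{\otimes d}\Big(\frac{x-x_\alpha}{r_j}\Big),\qquad b_\alpha=\chi^{\otimes d}\Big(\frac{x-x_\alpha}{2r_j}\Big).$$
Let $S_\alpha$ and $B_\alpha$ be the supports of $\chi_\alpha$ and $b_\alpha$ within the unit cube. On $S_\alpha$ we have $|t|\asymp\kappa_j$ and $u_\alpha=a_j$. On the support of $u_\alpha$ we have $b_\alpha=1$. Moreover $|S_\alpha|\le C\kappa_jr_j^{d-1}$ and $|B_\alpha|\le Cr_j^d$.

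A cell *belongs to* $Q$ if $\psi_Q$ does not vanish identically on $S_\alpha$. We discard the cells that belong to no $Q$. Each remaining cell belongs to exactly one $Q$, and each $Q$ has at most $C|Q|r_j^{1-d}$ cells in layer $j$. Sorting the cells by $j$ and by $i$ modulo $9$ gives $O(J)$ *groups*. Within each group the sets $B_\alpha$ are disjoint.

For $\alpha$ belonging to $Q$, put $m_\alpha=(1-D_Q/f_0)^{\chi_\alpha}$ on $S_\alpha$ and $m_\alpha=1$ elsewhere. The functions $m_\alpha^{\pm1}-1$ have size $\varepsilon/\kappa_j$ at scale $\kappa_j$. Call $\alpha$ *active* if $\omega_Q=1$ and *passive* otherwise. Define $\bar f_\omega$ by
$$f_0-D_\omega=\bar f_\omega\prod_{\alpha\text{ active}}m_\alpha .$$
Wherever $D_\omega\ne0$, the active $\chi_\alpha$ sum to $1-\chi(t/\kappa)$. Hence

$$|\bar f_\omega-f_0|\le C\varepsilon\,\mathbb 1\{|t|\le2\kappa\}.\tag{17}$$

Over each $Q$, the function $\bar f_\omega$ depends only on $\omega_Q$.

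*Step 2: the priors.* Let $\tau$ be uniformly distributed on $K$ equally spaced nodes from $-1/\log^2n$ to $1/\log^2n$, with $\tau=0$ if $K=1$. Let $\mathcal IP$ denote the Lagrange interpolant of a polynomial $P$ at these nodes. Define a function $V$ on the nodes by requiring

$$\mathsf E\big[V(\tau)(1+\tau)P(\tau)\big]=(\mathcal IP)(-1)\quad\text{for all }P.\tag{18}$$

Lagrange's formula gives $V_*:=\max|V|\le C(\log n)^{2K-2}$.

Attach independent triples $(\sigma_\alpha,\zeta_\alpha,\tau_\alpha)$ to the cells. For a passive cell, $\sigma_\alpha$ and $\zeta_\alpha$ are uniform signs, $\tau_\alpha$ is a copy of $\tau$, and the three are independent. For an active cell, the triple has density $1+\sigma\zeta V(\tau)/V_*$ with respect to the passive law. Put
$$\phi_\alpha=\frac{V_*}{a_j}\big(m_\alpha^{-1}-1\big),\qquad v_\alpha=(1+\tau_\alpha b_\alpha)(1+\zeta_\alpha\phi_\alpha),\qquad\mu_\alpha=\begin{cases}1+\sigma_\alpha u_\alpha,&\alpha\text{ passive},\\ m_\alpha(1+\sigma_\alpha u_\alpha),&\alpha\text{ active}.\end{cases}$$
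In both cases, at every point,

$$\mathsf Ev_\alpha=1,\qquad\mathsf E\,v_\alpha\mu_\alpha=1.\tag{19}$$

Only the second identity for an active cell needs checking. Since $b_\alpha=1$ and $u_\alpha=a_j$ wherever $\phi_\alpha\ne0$, formula (18) gives $\mathsf Ev_\alpha(1+\sigma_\alpha u_\alpha)=1+a_j\phi_\alpha/V_*=m_\alpha^{-1}$.

Now set
$$q^\circ=q_0\prod_\alpha v_\alpha,\qquad f^\circ=\bar f_\omega\prod_\alpha\mu_\alpha=(f_0-D_\omega)\prod_\alpha(1+\sigma_\alpha u_\alpha),$$
$$Z=\int q^\circ,\qquad Z'=-\int q^\circ(A+f^\circ),\qquad q=q^\circ/Z,\qquad f=f^\circ+Z'\varpi .$$
The pair $(q,f)$ satisfies (4), because $q^\circ=q_0$ on the support of $\varpi$. Its law is the prior for $\omega$.

*Step 3: the priors are supported on the model.* Let $M_j$ be the product of $1+\sigma_\alpha u_\alpha$ over the layers up to $j$, with $M_0=1$. The difference $M_j-M_{j-1}$ has size $a_j$ at scale $r_j$ and is supported where $|t|\le2r_j$. Since $f_0(0)=0$, the function $f_0(M_j-M_{j-1})$ has size $a_jr_j$ at scale $r_j$. Therefore
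$$\|f_0M_J-f_0\|_{C^\beta}\le CJ/\log^2n\to0 .$$
Furthermore, $M_J-1$ has size $o(1)$ at scale $H$, so $\|D_\omega M_J\|_{C^\beta}\le C$.

Each $\phi_\alpha$ has size
$$\frac{V_*\,\varepsilon\log^2n}{\kappa r^{\beta-1}}\le n^{-\delta/2}\kappa^s$$
at scale $\kappa$. The factors $1+\tau_\alpha b_\alpha$ are present only if $s=0$, and they differ from $1$ by at most $1/\log^2n$. Multiplying over the $O(J)$ groups gives $\|q^\circ-q_0\|_{C^s}\to0$.

It follows that $Z\to1$ and $Z'\to0$, and that the densities (3) tend uniformly to $h_1^0,h_2^0$. Since $M_J\to1$ uniformly, (5) holds with $\theta=\theta_\omega$. For large $n$, the constants in (5) do not depend on $\delta$ or $K$. Thus (A)–(C) hold for every realization.

*Step 4: removing the normalization.* By (19) and independence,
$$\mathsf EZ=1,\qquad\mathsf EZ'=z_\omega:=-\int q_0(\bar f_\omega-f_0).$$
Changing one triple changes $Z$ and $Z'$ by at most $C|B_\alpha|$. By the Efron–Stein inequality, both variances are at most $C\sum_jr_j^{d+1}\le Cr/N$. Let $P_\omega^\circ$ be the mixture of the laws $\Pi_{q^\circ,\,f^\circ+z_\omega\varpi}$. By convexity and (13),

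$$\mathrm{Hel}^2(P_\omega,P^\circ_\omega)\le Cr\to0.\tag{20}$$

*Step 5: switching one cell.* From now on we allow each cell to be active or passive regardless of $\omega$, keeping the formula $f^\circ=\bar f_\omega\prod\mu_\alpha$. The resulting pairs need not belong to the model, but they remain uniformly close to $(q_0,f_0)$.

Fix a cell $\alpha$ in layer $j$, and fix the states and triples of all other cells. Let $q_*$ and $f_*$ be the products $q^\circ$ and $f^\circ$ with the factors of $\alpha$ omitted. By (17), $|f_*|\le C\kappa_j$ on $S_\alpha$ and $|f_*|\le Cr_j$ on $B_\alpha$. Over $B_\alpha$ the intensity is $W\,d\Lambda$, where
$$d\Lambda=\tfrac12q_*(x)(1+Ay)\,dx\,\nu(dy),\qquad W=2v_\alpha\big(1+\tilde yf_*\mu_\alpha\big),\qquad\tilde y=\frac y{1+Ay}.$$
The number $1+Ay$ lies between $p_1/\bar p$ and $p_2/\bar p$. For large $n$ we have $1\le W\le3$, and the total mass of $\Lambda$ is at most $C\lambda_j\le C$.

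Let $\mathsf E_1$ and $\mathsf E_0$ denote averaging over the triple of $\alpha$ in the active and passive states. Let $\mathrm{Hel}_\alpha$ be the distance between the two resulting mixtures of Poisson processes over $B_\alpha$. We claim that

$$\mathrm{Hel}_\alpha^2\le Cn\varepsilon^2|S_\alpha|\big(\lambda_j+\lambda_j^K(r_j/\kappa_j)^2\big).\tag{21}$$

With respect to the Poisson process with intensity $\Lambda$, the likelihood ratio is $\mathcal L_W=e^{-\int(W-1)d\Lambda}\prod W$, the product being over the points of the process. It is bounded below by a positive constant. The mean of $\mathcal L_W\mathcal L_{W'}$ is $\exp\int(W-1)(W'-1)\,d\Lambda$. Expanding the mean square of $\mathsf E_1\mathcal L_W-\mathsf E_0\mathcal L_W$, we obtain

$$\mathrm{Hel}_\alpha^2\le C\sum_{k\ge1}\frac1{k!}\big\|\mathsf E_1(W-1)^{\otimes k}-\mathsf E_0(W-1)^{\otimes k}\big\|^2_{L^2(\Lambda^{\otimes k})}.\tag{22}$$

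The term $k=1$ vanishes by (19). Put $T_k=\mathsf E_1W^{\otimes k}-\mathsf E_0W^{\otimes k}$. We show that at any marked points $(x_1,y_1),\dots,(x_k,y_k)$,

$$|T_k|\le C^k\varepsilon\sum_{i}\mathbb 1_{S_\alpha}(x_i)\Big(|y_i|+\mathbb 1\{k>K\}\frac{r_j}{\kappa_j}\sum_l|y_l|\Big).\tag{23}$$

First delete the factor $m_\alpha$ from $\mu_\alpha$ in the active state. Since $|f_*(m_\alpha-1)|\le C\varepsilon\mathbb 1_{S_\alpha}$, this changes $T_k$ by at most $C^k\varepsilon\sum_i\mathbb 1_{S_\alpha}(x_i)|y_i|$. The remaining difference comes only from the law of the triple. It equals $2^kV_*^{-1}I_1I_2I_3$, where
$$I_1=\mathsf E_0\Big[V(\tau)\prod_l(1+\tau b_\alpha(x_l))\Big],\qquad I_2=\mathsf E_0\Big[\zeta\prod_l(1+\zeta\phi_\alpha(x_l))\Big],$$
$$I_3=\mathsf E_0\Big[\sigma\prod_l\big(1+\tilde y_lf_*(x_l)(1+\sigma u_\alpha(x_l))\big)\Big].$$
Comparing the two values of each sign gives
$$|I_2|\le C^k\frac{V_*\varepsilon}{a_j\kappa_j}\sum_i\mathbb 1_{S_\alpha}(x_i),\qquad|I_3|\le C^k\sum_l|y_l|\,|f_*(x_l)|\,u_\alpha(x_l).$$
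We may therefore assume that some $x_i$ lies in $S_\alpha$. Then $b_\alpha(x_i)=1$, and (18) gives
$$I_1=(\mathcal IP)(-1),\qquad P(\tau)=\prod_{l\ne i}(1+\tau b_\alpha(x_l)).$$
Newton's interpolation formula yields $|I_1|\le\sum_{m<K}2^m\sup_{[-1,1]}|P^{(m)}|/m!\le4^k$. Together with $|f_*|u_\alpha\le Cr_ja_j$, this proves (23) for $k>K$.

If $k\le K$, the interpolation is exact and $I_1=\prod_{l\ne i}(1-b_\alpha(x_l))$. This vanishes unless $u_\alpha(x_l)=0$ for all $l\ne i$. In that case $|I_3|\le C^k|y_i|\kappa_ja_j$, and (23) follows again.

Expanding $(W-1)^{\otimes k}$ over subsets shows that the differences in (22) also satisfy (23), with a larger $C$. By Lemma 4.4, both for $l=i$ and for $l\ne i$,
$$\int\mathbb 1_{S_\alpha}(x_i)\,y_l^2\,d\Lambda^{\otimes k}\le C^k\,n\,|S_\alpha|\,\lambda_j^{k-1}.$$
Summing over $k\ge2$ in (22) proves (21).

*Step 6: switching a coordinate of $\omega$.* Let $\omega$ and $\omega'$ differ only at $Q$, with $\omega_Q=0$. We pass from $P^\circ_\omega$ to $P^\circ_{\omega'}$ in $O(J)$ moves.

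In the first move, replace $(\bar f_\omega,z_\omega)$ by $(\bar f_{\omega'},z_{\omega'})$. By (13) and (17), the squared distance covered is at most $Cn\varepsilon^2\kappa|Q|$.

In each further move, activate the cells of $Q$ in one group. Condition on the triples of all other cells. The restrictions of the process to the disjoint sets $B_\alpha$ of the group and to their complement are then independent. The law on the complement does not change. By subadditivity, convexity, (21), and (16), the squared distance covered is at most
$$Cn\varepsilon^2|Q|\,\kappa_j\big(\lambda_j+\lambda_j^K(r_j/\kappa_j)^2\big)\le Cn\varepsilon^2\kappa|Q|\le Cn^{-\delta}.$$
The triangle inequality and (20) now give $\mathrm{Hel}(P_\omega,P_{\omega'})\le CJn^{-\delta/2}+o(1)\to0$. The lemma follows from (14). □

*Continuation of the proof of Theorem 3.2.* Let $s=0$ and $\varepsilon=n^{-2\delta}\varepsilon_2$. If $\varepsilon<\varepsilon_1$, the first assertion gives $\mathcal R_N\ge c\varepsilon^2$. Otherwise $n\le N<n^{d/d_*}$, so that $d>d_*$. Put
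$$\kappa=\frac1{n\varepsilon_2^{2+\rho}}\ge\frac1n,\qquad r=N^{-1/d}n^{-\delta/(\beta-1)},\qquad K=\lceil2/\delta\rceil .$$
Then $\kappa r^{\beta-1}=n^{-\delta}\varepsilon_2$ and $(Nr^d)^K\le n^{-2}$, so (15) holds. In both cases $\mathcal R_N\ge cn^{-4\delta}\varepsilon_2^2$. Since $\delta$ is arbitrary, the theorem is proved. □

### Proof of Theorem 3.3

For $0<s\le s_*$, let $\varepsilon$ and $\kappa$ solve
$$n\kappa\varepsilon^{2+\rho}=1,\qquad\varepsilon=\kappa^aN^{-b},$$
and put $r_1=(\kappa^2/N)^{1/(d+2)}$. Then

$$\varepsilon=\kappa^{1+s}r_1^{\beta-1}\asymp N^{-e(s)},\qquad Nr_1^{d+2}=\kappa^2,\qquad\kappa\asymp N^{-v},\quad v=\frac{1-(2+\rho)b}{1+(2+\rho)a}.\tag{24}$$

The inequality $e(s)\le\beta/d_*$ is equivalent to $a+bd_*\le\beta$, that is, to $s\le s_*$. Equality holds only at $s=s_*$.

If $s<s_*$ and $\delta$ is small, the triple $(n^{-\delta}\varepsilon,\kappa,r_1)$ satisfies (15) with $K=1$. Lemma 4.5 gives the stated lower bound. The case $s=0$, and the lower bound for $s\ge s_*$, are contained in Theorem 3.2.

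It remains to prove $\mathcal R_N\le C\varepsilon^2$ when $s\le s_*$ and $(3+2s)\min(s,1)\ge2s_*$. This includes $s=s_*$, which implies the upper bound for all larger $s$.

Since $\varepsilon\ge c\varepsilon_1$, we have $\kappa^\beta\le C\varepsilon$ and $\kappa\le CN^{-1/d_*}=o(N^{-1/d})$. After changes by bounded factors, we may assume that $\kappa\le r_1\le r_0\asymp N^{-1/d}$ are dyadic and that $\kappa\le\ell$. By (24),
$$2b(dv-1)=2b\,\frac{d-d_*-(2+\rho)s}{1+(2+\rho)a}\le\frac{2s_*}{3+2s}\le\min(s,1).$$
Comparing the exponents of $N$, we obtain

$$r_0^{\beta-1+\min(s,1)}\le Cr_1^{\beta-1}.\tag{25}$$

We keep the notation $B,\Gamma,u,G_x$ from the proof of Theorem 3.1. Let $x\in R\subset R'\subset B$ be the dyadic cubes of sides $\kappa,r_1,r_0$, and let $\bar q$ be the mean of $q$ on $B$. Let $P'$ be the projection in $L^2(R',dx)$ onto the polynomials of degree at most $\lceil\beta\rceil$. Let $P$ be the projection in $L^2(R,dx)$ onto those of degree at most $2\lceil\beta\rceil$. Put
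$$\mathcal S_x\phi=P\big[q\,(\phi-\phi(x))\big](x),\qquad F(x)=\det\Gamma\cdot\big\{\bar q\,(PG_x)(x)-\mathcal S_xP'G_x\big\}.$$
We verify that $F$ is admissible.

Suppose that on $R$ the function $\phi$ is a bounded constant multiple of $f$ plus a polynomial of degree at most $\lceil\beta\rceil$. Then

$$|\mathcal S_x\phi|\le C\kappa^\beta+C\kappa^{1+s}\sup_R|\nabla\phi|.\tag{26}$$

Indeed, $\phi-\phi(x)=\phi_0+O(\kappa^\beta)$ on $R$, where $\phi_0$ is a polynomial of degree at most $\lceil\beta\rceil$ vanishing at $x$. Also $q=q_x+O(\kappa^s)$, where $q_x$ is a Taylor polynomial. Finally, $P[q_x\phi_0](x)=q_x(x)\phi_0(x)=0$, and $P$ is bounded in the supremum norm.

Substituting (12) into the definition of $F$ gives
$$F(x)=\Omega(x)f(x)+\det\Gamma\cdot\mathcal S_x\phi,$$
where
$$\Omega(x)=\det\Gamma\cdot\big\{\bar q\,(Pq)(x)-\mathcal S_xP'q\big\},\qquad\phi=\bar q\,(f-P'f)-P'\big[(q-\bar q)(u-u(x))\big].$$
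Here we used $u-P'u=f-P'f$ and the fact that $\mathcal S_x$ annihilates constants.

We have $(Pq)(x)=q(x)+O(\kappa^s)$, and (26) gives $\mathcal S_xP'q=O(\kappa^s)$. Hence $c\le\Omega\le C$ for large $N$. By (11), on $R'$,
$$|(q-\bar q)(u-u(x))|\le Cr_1r_0^{\beta-1+\min(s,1)}.$$
Markov's inequality, the bound $|\nabla(f-P'f)|\le Cr_1^{\beta-1}$, and (25) give $|\nabla\phi|\le Cr_1^{\beta-1}$. By (24) and (26), $|\mathcal S_x\phi|\le C\varepsilon$. This proves (F1).

As before, the first summand of $F$ consists of terms (6) with $U\le C$, $R_M=R$, and all other $R_k=B$. In the second summand, expand $P'G_x$ in a basis orthonormal for $dx/|R'|$. Since $\mathcal S_x$ annihilates constants, we may subtract from each basis polynomial its value at the centre of $R$. It is then $O(\kappa/r_1)$ on $R$. We obtain terms (6) with $U\le C\kappa/r_1$, $R_M=R$, one $R_k$ equal to $R'$, and the others equal to $B$. By (24),
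$$U^2\Big(1+\frac1{Nr_1^d}\Big)\le C,$$
so (7) holds. Thus $F$ is admissible, and Lemma 4.3 completes the proof. □

## 5. Concluding remarks

Smoothness of the posterior probability alone always gives a polynomial improvement over the cube-root rate of the minimal empirical risk method. For constant and linear thresholds, the full improvement is available up to dimension $2\beta+1$. In higher dimensions it requires densities of smoothness $s_*$ or a sufficient supply of unclassified observations. Without either, the optimal exponent tends to $1/3$ as the number of characteristics grows.

Some questions remain open. For $0<s<s_*$ with $(3+2s)\min(s,1)<2s_*$, we have proved a polynomial loss but have not found its exact exponent. The subpolynomial factor for $s=0$ is also undetermined. Finally, our estimators use the smoothness parameters, and we have not considered how to choose them from the data.
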